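# The Cost of Backward Error Stopping Tests in Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long the classical Krylov solvers can run, on a matrix of norm at most one, before a backward error test with tolerance $\epsilon$ stops them. No assumption is made on the condition number. The first part of the paper shows that the unmodified conjugate gradient (CG) method stops within $\lceil 4\epsilon^{-2/3}\rceil$ iterations on every positive semidefinite system, and that the exponent is sharp. The same order holds in floating point arithmetic with $O(\log(m/\epsilon))$ bits, where $m$ is the dimension, provided overflow, underflow and division by zero are avoided. The second part establishes, in exact arithmetic, the worst-case orders $\epsilon^{-1}$ for MINRES on positive definite systems, and $\epsilon^{-4/3}$ for LSQR and $\epsilon^{-1}$ for LSMR, with their two usual tests, on arbitrary least squares problems. The third part gives a sharp iteration bound for the variance-based CG test of Byrd, Chin, Nocedal and Wu, and derives from it a rule for the size of the Hessian sample.

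## 1 Introduction

An iterative linear solver can be stopped in two ways. One may ask for a residual that is small relative to the right hand side, or for an iterate that exactly solves a nearby system. The cost of the first request is governed by the condition number and is well understood. The second request is the natural one when the matrix is itself uncertain, and much less is known about its cost.

The subsampled Newton method of Byrd, Chin, Nocedal and Wu [4] is a case in point. It applies CG to a system $Ax=b$, where $A$ is a Hessian computed from a small sample, and stops as soon as

$$\|b-Ax\|\le\epsilon\|x\|. \tag{1.1}$$

The tolerance is a sample estimate of the error in $A$, and it replaces the fixed iteration limit of [3]. The sampled Hessian may be singular, and $b$ need not lie in its range. No bound on the resulting number of iterations is given in [4], although that number determines how large a Hessian sample one can afford. Condition (1.1) holds exactly when $(A+E)x=b$ for some $\|E\|\le\epsilon$ [16], so it is the classical backward error test.

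In the first part of this paper, we show that CG meets (1.1) after $O((\|A\|/\epsilon)^{2/3})$ iterations on every positive semidefinite system, and that the one-dimensional Laplacian attains this order. We then show that the bound survives rounding errors. The precision required depends on the dimension and on $\epsilon/\|A\|$, but not on the conditioning of $A$.

The second part treats the other standard solvers. In the worst case CG is polynomially faster than MINRES, even though MINRES minimizes the residual. For least squares problems the ranking is reversed: LSMR is polynomially faster than LSQR, and is optimal among Krylov methods. Table 1.1 collects the results.

| Method | Problem class | Upper bound | Worst-case lower bound |
|---|---|---|---|
| CG | positive semidefinite | $\lceil4\epsilon^{-2/3}\rceil$ | $\Omega(\epsilon^{-2/3})$ |
| MINRES | positive definite | $\lceil5/\epsilon\rceil$ | $\Omega(\epsilon^{-1})$ |
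| CG and MINRES iterates both tested | positive semidefinite | $O(\sqrt{\log(1/\epsilon)/\epsilon})$ | $\Omega(\epsilon^{-1/2})$ |
| LSQR | any least squares problem | $\lceil4\epsilon^{-4/3}\rceil$ | $\Omega(\epsilon^{-4/3})$ |
| LSMR | any least squares problem | $\lceil3/\epsilon\rceil$ | $\Omega(\epsilon^{-1})$ |

Table 1.1: Iterations in exact arithmetic, for a zero starting point, a matrix of norm at most one, and small $\epsilon$. The first three rows use test (1.1), and the last two use (5.4).

The third part returns to the Newton method of [4]. With $n$ Hessian samples, its inner iteration count grows like $n^{1/5}$ when the other parameters are held fixed, and our bound is attained up to a constant factor.

Convergence of the backward error without conditioning assumptions was recently established for other iterations by Dereziński, Nakatsukasa and Rebrova [5]. Their method MINBERR needs $O(\epsilon^{-1/2})$ iterations on semidefinite systems, and we do not improve on that rate. Our subject is the solvers and tests in common use. A fuller comparison is given in section 7.

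## 2 Preliminaries

Let $A\in\mathbb R^{m\times m}$ be symmetric positive semidefinite, let $b\ne0$, and define $\phi(x)=\frac12x^TAx-b^Tx$. All norms are Euclidean or spectral, and $\mathcal K_k=\mathrm{span}\{b,Ab,\dots,A^{k-1}b\}$.

**Algorithm 2.1: CG with a Backward Error Test**

> Set $x_0=0$ and $p_0=r_0=b$. For $k=0,1,\dots$:
>
> 1. Compute $\alpha_k=\|r_k\|^2/p_k^TAp_k$.
> 2. Set $x_{k+1}=x_k+\alpha_kp_k$ and $r_{k+1}=r_k-\alpha_kAp_k$.
> 3. If $\|r_{k+1}\|\le\epsilon\|x_{k+1}\|$, stop.
> 4. Set $p_{k+1}=r_{k+1}+(\|r_{k+1}\|^2/\|r_k\|^2)\,p_k$.

If $p_k^TAp_k=0$, then $Ap_k=0$, and $x_k+tp_k$ satisfies (1.1) for all large $t$. We count this as a stop at iteration $k+1$. An index $k$ is called *regular* if the recurrences, run without step 3, define $x_k$ and give $r_k\neq0$.

It is convenient to rescale the search directions. We write

$$\rho_k=\|r_k\|^2,\quad P_k=\frac{p_k}{\rho_k},\quad \Delta_k=\alpha_k\rho_k,\quad M_k=\sum_{j\le k}\frac1{\rho_j},\quad S_k=\sum_{j<k}\Delta_j .$$

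The iteration then reads

$$x_{k+1}=x_k+\Delta_kP_k,\quad r_{k+1}=r_k-\Delta_kAP_k,\quad P_{k+1}=P_k+\frac{r_{k+1}}{\rho_{k+1}},\quad \frac1{\Delta_k}=P_k^TAP_k. \tag{2.1}$$

We recall from [9] that the residuals are mutually orthogonal, that the directions are $A$-conjugate, and that $x_k$ minimizes $\phi$ over $\mathcal K_k$. Hence

$$\|P_k\|^2=M_k,\qquad S_k=b^Tx_k=-2\phi(x_k). \tag{2.2}$$

Two classical constructions will be needed. The first produces a matrix with prescribed CG coefficients.

**Lemma 2.1** *Given positive numbers $\rho_j,\Delta_j$ for $0\le j<n$, set $\rho_n=0$ and define the symmetric tridiagonal matrix $T$ by*

$$z^TTz=\sum_{j=0}^{n-1}\frac{(\sqrt{\rho_j}\,z_j-\sqrt{\rho_{j+1}}\,z_{j+1})^2}{\Delta_j}.$$

*Then $T$ is positive definite, and CG applied to $Tz=\sqrt{\rho_0}\,e_0$ generates the given $\rho_j$ and $\Delta_j$. If $\Delta_j\ge c\,(\rho_j+\rho_{j+1})$ for all $j$, then $\|T\|\le2/c$.*

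**Proof.** The form vanishes only at $z=0$. With $r_j=\sqrt{\rho_j}\,e_j$, $r_n=0$ and $P_j=\sum_{i\le j}e_i/\sqrt{\rho_i}$, we have $TP_j=(r_j-r_{j+1})/\Delta_j$ and $P_j^TTP_j=1/\Delta_j$, which is (2.1). By the Cauchy–Schwarz inequality, the $j$th term of the form is at most $(z_j^2+z_{j+1}^2)/c$, where $z_n=0$. $\square$

The second is the Fejér polynomial.

**Lemma 2.2** *For every $j\ge0$ there is a polynomial $F_j$ of degree $j$, with $F_j(0)=1$, such that for $\lambda\in[0,1]$,*

$$\lambda F_j(\lambda)\le\frac1{(j+1)^2},\qquad\text{and}\qquad 0\le F_j(\lambda)\le\frac1{1+\lambda j^2/10}.$$

**Proof.** Take $F_j(\sin^2\theta)=\sin^2(N\theta)/(N^2\sin^2\theta)$ with $N=j+1$. The first bound is immediate, and so is the second for $j=0$. For $j\geq1$, use the identity $N^2\csc^2(N\theta)=\sum_{i=0}^{N-1}\csc^2(\theta+i\pi/N)$. One of the angles with $i\ne0$ lies within $\pi/N$ of a multiple of $\pi$. Thus $1/F_j\ge1+\lambda N^2/\pi^2$. $\square$

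## 3 Complexity of the Conjugate Gradient Iteration

In this section we work in exact arithmetic. The backward error of $x_k$ is $\eta_k=\|r_k\|/\|x_k\|$. Neither $\|r_k\|$ nor $\eta_k$ is monotone, so we study the accumulated quantity

$$Q_k=\sum_{j=1}^k\eta_j^{-2},\qquad\text{together with}\qquad h_k=x_k^TP_k .$$

### 3.1 Upper Bounds

Let $k\geq 1$ be regular. The Gram determinant $\|x_k\|^2\|P_k\|^2-h_k^2$ can be tracked through one iteration. Replacing $x_{k-1}$ by $x_k=x_{k-1}+\Delta_{k-1}P_{k-1}$ leaves it unchanged. Adding $r_k/\rho_k$ to $P_{k-1}$ increases it by $\|x_k\|^2/\rho_k=\eta_k^{-2}$, because $r_k$ is orthogonal to both vectors. The determinant therefore equals $Q_k$, and we have

$$\eta_k^2(Q_k+h_k^2)=\rho_kM_k,\qquad h_k-h_{k-1}=\Delta_{k-1}M_{k-1}. \tag{3.1}$$

Next, define $L_k=\|Ap_{k-1}\|^2/p_{k-1}^TAp_{k-1}\le\|A\|$. Since $\alpha_{k-1}Ap_{k-1}=r_{k-1}-r_k$,

$$L_k\Delta_{k-1}=\rho_{k-1}+\rho_k. \tag{3.2}$$

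Multiplying by $M_{k-1}$, and using $\rho_{k-1}M_{k-1}\ge1$, we obtain

$$L_k(h_k-h_{k-1})\ \ge\ \rho_kM_k\ =\ \eta_k^2\,(Q_k+h_k^2). \tag{3.3}$$

This is a discrete Riccati inequality. A small backward error makes $Q_k$ grow, while a large one drives $h_k$ toward blow-up in finite time. The next result balances the two effects.

**Theorem 3.1** *Let $A$ be positive semidefinite with $\|A\|\le L$, and let $\mu_k$ be the mean of its $k$ largest eigenvalues. For every regular $k\ge1$,*

$$\sum_{j=1}^k\eta_j^{-2}\ \ge\ \frac{k^4}{64\mu_k^2}. \tag{3.4}$$

*Moreover,*

$$\min_{1\le j\le k}\eta_j\le\frac{8\mu_k}{k^{3/2}},\qquad \eta_k\le\frac{2L}{k},\qquad \sum_{j\ge k}\eta_j^2\le\frac{4\pi L^2}{k^2}, \tag{3.5}$$

*where the last sum runs over regular indices.*

**Proof.** For $Q>0$ and $h\ge0$, define

$$G(Q,h)=Q^{1/4}(2.4+\theta),\qquad \theta=\arctan(h/\sqrt Q),$$

and let $G(0,0)=0$. On $[0,\pi/2]$ we have $\theta-\sin2\theta\ge\pi/6-\sqrt3/2>-0.4$. Hence

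$$\frac{\partial G}{\partial Q}=\frac{2.4+\theta-\sin2\theta}{4Q^{3/4}}\ge\frac1{2Q^{3/4}},\qquad \frac{\partial G}{\partial h}=\frac{Q^{3/4}}{Q+h^2}.$$

We pass from $(Q_{j-1},h_{j-1})$ to $(Q_j,h_j)$ by first increasing $Q$ and then $h$. By (3.3),

$$G(Q_j,h_j)-G(Q_{j-1},h_{j-1})\ \ge\ \frac{\eta_j^{-2}}{2Q_j^{3/4}}+\frac{Q_j^{3/4}\eta_j^2}{L_j}\ \ge\ \sqrt{2/L_j}.$$

Since $G\le4Q^{1/4}$, summation gives $4Q_k^{1/4}\ge\sum_{j\le k}\sqrt{2/L_j}$.

The numbers $L_j$ are Rayleigh quotients of $A$ at the mutually orthogonal vectors $A^{1/2}p_{j-1}$. By Ky Fan's maximum principle, $\sum_{j\le k}L_j\le k\mu_k$. Jensen's inequality now yields $4Q_k^{1/4}\ge k\sqrt{2/\mu_k}$. This is (3.4), and the first bound in (3.5) follows.

For the second bound, (3.3) gives

$$\eta_k^2\le\frac{Lh_k}{Q_k+h_k^2}\le\frac L{2\sqrt{Q_k}}\le\frac{4L^2}{k^2}.$$

For the third, let $a=\sqrt{Q_k}$. For $j\ge k$, (3.3) implies

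$$\arctan\frac{h_j}a-\arctan\frac{h_{j-1}}a\ \ge\ \frac{a(h_j-h_{j-1})}{a^2+h_j^2}\ \ge\ \frac{a\eta_j^2}{L}.$$

The left hand sides sum to at most $\pi/2$, and $a\ge k^2/(8L)$. $\square$

**Corollary 3.2** *Algorithm 2.1 stops after at most*

$$\left\lceil\min\left\{4\Big(\frac L\epsilon\Big)^{2/3},\ \Big(\frac{8\,\mathrm{tr}A}{\epsilon}\Big)^{2/5}\right\}\right\rceil \tag{3.6}$$

*iterations when $A\neq0$. If step 3 is omitted, at most $5(L/\epsilon)^{2/3}$ regular indices in the entire run have $\eta_j>\epsilon$.*

**Proof.** If the algorithm has not stopped by iteration $k$, then $k^{3/2}<8\mu_k/\epsilon$ by (3.5). Now use $\mu_k\le\min\{L,\mathrm{tr}A/k\}$. For the second claim, let $t=(L/\epsilon)^{2/3}$ and $k=\lceil3t\rceil$. By the last bound in (3.5), the count is at most $k-1+4\pi t^3/k^2\le5t$. $\square$

### 3.2 Lower Bounds

Consider the $n\times n$ system

$$A=\tfrac14\,\mathrm{tridiag}(-1,2,-1),\qquad b=e_1. \tag{3.7}$$

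Here $\|A\|\le1$, $\mathrm{tr}A=n/2$ and $\lambda_{\min}(A)\ge(n+1)^{-2}$. The space $\mathcal K_k$ is spanned by the first $k$ coordinate vectors. For $k\le n$, direct substitution gives

$$x_k=\frac{4}{k+1}(k,k-1,\dots,1,0,\dots,0)^T,\qquad S_k=\frac{4k}{k+1},\qquad\|x_k\|^2<6k, \tag{3.8}$$

and $r_k=e_{k+1}/(k+1)$ for $k<n$.

**Theorem 3.3** *For system (3.7), $\eta_k\ge1/(4k^{3/2})$ for all $1\le k<n$. Thus both terms in (3.6) are sharp up to constant factors. In addition, for every $k\ge1$ there is a positive definite system with $\|A\|\le1$ and $\eta_k\ge1/(8k)$.*

**Proof.** By (3.8), $\eta_k^{-2}=16\sum_{i\le k}i^2\le16k^3$. For $\epsilon=1/(4n^{3/2})$, the algorithm therefore takes $n$ iterations, and both terms in (3.6) are $O(n)$.

For the last claim, apply Lemma 2.1 with $n=k+1$, $\rho_0=\dots=\rho_{k-1}=1$, $\rho_k=k$, and $\Delta_j=2(\rho_j+\rho_{j+1})$. Then $S_k\le8k$ and $M_{k-1}=k$. Hence $\|x_k\|\le S_k\sqrt{M_{k-1}}\le8k^{3/2}$, while $\|r_k\|=\sqrt k$. $\square$

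The worst-case rate of the last iterate is thus $1/k$, and that of the best iterate is $k^{-3/2}$. A stopping test benefits from the faster of the two.

## 4 Complexity in Finite Precision

Identity (3.1) relies on the orthogonality of $r_k$ to all earlier residuals, which rounding errors destroy. In this section we give a second argument that uses only relations between neighboring iterations.

We scale the problem so that $\|A\|\le1$ and $\|b\|=1$. The symbols $x_k,r_k,p_k,\alpha_k$ now denote computed quantities, and $\rho_k,P_k,\Delta_k,M_k,S_k$ are defined from them as before. We assume that $x_0=0$, $r_0=p_0=b$, and

$$\begin{aligned}
|\rho_k/\alpha_k-p_k^TAp_k|&\le u\|p_k\|^2,\\
\|x_{k+1}-x_k-\alpha_kp_k\|&\le u(\|x_k\|+|\alpha_k|\|p_k\|),\\
\|r_{k+1}-r_k+\alpha_kAp_k\|&\le u(\|r_k\|+|\alpha_k|\|p_k\|),\\
\|P_{k+1}-P_k-r_{k+1}/\rho_{k+1}\|&\le u(\|P_k\|+1/\|r_{k+1}\|).
\end{aligned} \tag{4.1}$$

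Barring overflow and underflow, floating point arithmetic satisfies (4.1) with $u$ equal to $O(m^{3/2})$ times the unit roundoff. The computed denominator in step 1 may be negative. If it is exactly zero, we replace it by a nonzero number of size at most $u\|p_k\|^2$, which at most doubles $u$.

**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. Let $A$ be positive semidefinite, $\|A\|\le1$, $\|b\|=1$, $0<\epsilon\le1/2$ and $u\le\epsilon^{C_0}$. Under (4.1), Algorithm 2.1 stops at some iteration $k\le100\,\epsilon^{-2/3}$, and its output satisfies $\|b-Ax_k\|\le2\epsilon\|x_k\|$.*

Throughout the proof we fix

$$j=\lceil32\epsilon^{-2/3}\rceil,\qquad K=3j\le100\,\epsilon^{-2/3}.$$

A quantity is *moderate* if its norm is at most $\epsilon^{-C}$, and *negligible* if its norm is at most $u\epsilon^{-C}$. Here $C$ is an absolute constant that does not depend on the iteration index. We write $\approx$ and $\lessapprox$ for relations that hold up to a negligible term. Only finitely many constants $C$ occur, and $C_0$ is chosen large relative to all of them.

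### 4.1 Local Relations

We first show that all quantities remain moderate for as long as the test fails. Let $B=2^{13}\epsilon^{-4}$.

**Lemma 4.2** *Suppose that the test fails at iterations $1,\dots,k$, where $0\le k\le K$. Then*

$$\epsilon/4\le\|r_i\|\le4/\epsilon\quad(i\le k),\qquad 0<\Delta_i\le B\quad(i<k). \tag{4.2}$$

*The relations (2.1) hold up to negligible terms for the first $k$ steps, and*

$$\|P_i\|^2\approx M_i,\qquad r_i\approx b-Ax_i,\qquad -2\phi(x_i)\approx S_i\qquad(i\le k), \tag{4.3}$$

$$r_i^Tr_{i+1}\approx0,\qquad \rho_i+\rho_{i+1}\lessapprox\Delta_i\qquad(i<k). \tag{4.4}$$

*If $k<K$ and the test holds at iteration $k+1$, then $\|b-Ax_{k+1}\|\le2\epsilon\|x_{k+1}\|$.*

**Proof.** We use induction on (4.2), which is trivial for $k=0$. Assume that (4.2) holds at $k$. Failure of the test and (4.1) give

$$\|x_i\|\le4/\epsilon^2,\qquad\|P_i\|\le8(K+1)/\epsilon\qquad(i\le k),$$

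and $1/\Delta_i\le2\|P_i\|^2$ for $i<k$. All these quantities are moderate, so (2.1) holds up to negligible terms.

From (2.1),

$$r_{i+1}^TP_i\approx r_i^TP_i-1,\qquad r_{i+1}^TP_{i+1}\approx r_{i+1}^TP_i+1.$$

The errors accumulate additively from $r_0^TP_0=1$, and so

$$r_i^TP_i\approx1,\qquad r_{i+1}^TP_i\approx0. \tag{4.5}$$

It follows that one step changes $\|P_i\|^2$ by $1/\rho_{i+1}$, changes $\phi(x_i)$ by $-\Delta_i/2$, and leaves $b-Ax_i-r_i$ unchanged, each up to a negligible term. Summation gives (4.3).

Let $c_i=r_i^Tr_{i+1}$. For $1\le i<k$, (2.1) and (4.5) give

$$\Delta_{i-1}P_i^TAP_{i-1}\approx P_i^T(r_{i-1}-r_i)\approx c_{i-1}/\rho_i,$$

$$\Delta_iP_{i-1}^TAP_i\approx P_{i-1}^T(r_i-r_{i+1})\approx c_i/\rho_i .$$

Thus $c_i/\Delta_i\approx c_{i-1}/\Delta_{i-1}$. Since $c_0=r_1^TP_0\approx0$, every $c_i$ is negligible. As $A^2\preceq A$,

$$\rho_i+\rho_{i+1}\approx\|\Delta_iAP_i\|^2\le\Delta_i^2P_i^TAP_i\approx\Delta_i,$$

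which proves (4.4).

Now let $k<K$ and consider the next step. By (4.5) and (4.2), $\|P_k\|\ge\epsilon/8$.

Suppose first that $|\Delta_k|>B$. This case includes $\Delta_k<0$, since $1/\Delta_k\ge-u\|P_k\|^2$. We have $\|AP_k\|^2\le P_k^TAP_k\le2/B$, and so $\|AP_k\|\le\epsilon\|P_k\|/8$. With $Z=|\Delta_k|\|P_k\|\ge2^{10}\epsilon^{-3}$, (4.1) gives

$$\|r_{k+1}\|\le\epsilon Z/4,\qquad\|x_{k+1}\|\ge Z/2,\qquad\|b-Ax_{k+1}-r_{k+1}\|\lessapprox2uZ .$$

The test then holds, and the true residual is at most $2\epsilon\|x_{k+1}\|$.

Suppose instead that $0<\Delta_k\le B$. Then $x_{k+1}$ and $r_{k+1}$ are moderate. The last two relations in (4.3) extend to $i=k+1$, and (4.4) extends to $i=k$, because their derivations use neither $P_{k+1}$ nor a lower bound on $\rho_{k+1}$. Therefore

$$\max\{1,\rho_{k+1}\}\lessapprox S_{k+1}\approx-2\phi(x_{k+1})\le2\|x_{k+1}\|.$$

Hence $\|x_{k+1}\|\ge1/4$ and $\rho_{k+1}\le3\|x_{k+1}\|$. If the test holds, the claim about the true residual follows from (4.3). If it fails, these two inequalities give $\epsilon/4<\|r_{k+1}\|<3/\epsilon$, which is (4.2) at $k+1$. $\square$

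### 4.2 An Energy Bound

The next lemma is a finite precision form of the $O(1/j^2)$ estimate for CG. Its proof adapts the commutator argument of Paige [13] and the stability of Lanczos moments [10].

**Lemma 4.3** *If the test fails at iterations $1,\dots,K$, then for every $z\in\mathbb R^m$,*

$$-2\phi(z)-40\|z\|^2/j^2\ \lessapprox\ S_j . \tag{4.6}$$

**Proof.** Let $T$ be the matrix of Lemma 2.1 built from the computed $\rho_i,\Delta_i$, $i<K$. By (4.2) and (4.4), $\Delta_i\ge(\rho_i+\rho_{i+1})/2$, so the spectrum of $T$ lies in $[0,4]$. Let $V$ have columns $r_i/\|r_i\|$, $i<K$. From (2.1),

$$Ar_i\approx\rho_i\Big(\frac{r_i-r_{i+1}}{\Delta_i}-\frac{r_{i-1}-r_i}{\Delta_{i-1}}\Big),$$

where the second fraction is absent for $i=0$. Thus $AV\approx VT$ in every column but the last.

Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. The matrix $W=UT-TU$ is upper triangular, and $V^TVT-TV^TV=W-W^T$. Since $V^TAV$ is symmetric, the entries of $W$ above the diagonal are negligible outside the last column. Its diagonal entries are negligible too, because they involve only the numbers $U_{i,i+1}\approx0$. Hence every column of $W$ but the last is negligible.

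Let $t_i$ be the Chebyshev polynomials of the interval $[0,4]$, and let $z_i=t_i(T)e_0$. Then $\|z_i\|\le1$, and $z_i$ is supported on coordinates $0,\dots,i$. Consider the two sequences

$$Uz_i\qquad\text{and}\qquad Vz_i-t_i(A)b,\qquad i<K.$$

Both start at zero. They satisfy the Chebyshev recurrence, with matrices $T$ and $A$ respectively, up to negligible perturbations. That recurrence amplifies each perturbation by a factor of at most $K$, so both sequences are negligible. Since $b=Ve_0$ and $Ue_0=0$,

$$b^Tt_i(A)b\approx e_0^T(I+U+U^T)z_i\approx e_0^Tt_i(T)e_0 .$$

By expansion in Chebyshev polynomials, $b^Tf(A)b\approx e_0^Tf(T)e_0$ for every polynomial $f$ of degree less than $K$ that is moderate on $[0,4]$.

We apply this to $f=(1-F^2)/\lambda$, where $F(\lambda)=F_j(\lambda/4)$. Its degree is $2j-1$, and it is moderate by Markov's inequality for derivatives of polynomials. Put $\psi=(1-F)/\lambda$, so that $f=2\psi-\lambda\psi^2$. Then $e_0^Tf(T)e_0$ is $-2$ times the energy of the point $\psi(T)e_0$ for the system $Tz=e_0$. This point lies in the $j$th Krylov space of that system. By Lemma 2.1 and the optimality of exact CG, $e_0^Tf(T)e_0\le S_j$.

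Finally, with $\sigma=40/j^2$, Lemma 2.2 gives $f\ge(1-F)/\lambda\ge1/(\lambda+\sigma)$ on $[0,4]$. Therefore

$$b^Tf(A)b\ge b^T(A+\sigma I)^{-1}b\ge-2\phi(z)-\sigma\|z\|^2.\qquad\square$$

**Proof of Theorem 4.1.** By Lemma 4.2, it suffices to rule out that the test fails at all of the iterations $1,\dots,K$. Suppose that it does. Then

$$Q=\sum_{k=1}^K\frac{\|x_k\|^2}{\rho_k}<\frac{3j}{\epsilon^2}\le10^{-4}j^4. \tag{4.7}$$

Let $M=M_K$ and $y=M^{-1}\sum_{k\le K}x_k/\rho_k$. By Jensen's inequality, $\|y\|^2\le Q/M$. By Lemma 4.2, $b-Ay\approx P_K/M$, and so $\|b-Ay\|\le2/\sqrt M$.

For $k>j$, define $D_k=S_k-S_j$. Convexity of $\phi$ gives

$$S_k\approx-2\phi(x_k)\le-2\phi(y)+2\|b-Ay\|(\|x_k\|+\|y\|).$$

We combine this with (4.6) at $z=y$, multiply by the moderate number $M$, and use (4.7):

$$MD_k\le\frac{40Q}{j^2}+4\sqrt Q+1+4\sqrt M\|x_k\|\le\frac{j^2}4+4\sqrt M\|x_k\|. \tag{4.8}$$

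On the other hand, $\rho_k\le2\Delta_{k-1}$ by (4.4). The Cauchy–Schwarz inequality then gives

$$D_{2j}\ge\frac12\sum_{k=j+1}^{2j}\rho_k\ge\frac{j^2}{2M}.$$

For $k\ge2j$, (4.8) now implies $\|x_k\|\ge\sqrt M\,D_k/8$. Furthermore,

$$\sum_{k=2j+1}^{3j}\frac{\rho_k}{D_k^2}\le2\sum_{k=2j+1}^{3j}\frac{D_k-D_{k-1}}{D_k^2}\le\frac2{D_{2j}} .$$

A second application of Cauchy–Schwarz yields

$$Q\ge\frac M{64}\sum_{k=2j+1}^{3j}\frac{D_k^2}{\rho_k}\ge\frac M{64}\cdot\frac{j^2D_{2j}}2\ge\frac{j^4}{256},$$

which contradicts (4.7). $\square$

## 5 Minimum Residual and Least Squares Methods

We return to exact arithmetic, with $\|A\|\le1$ and $0<\epsilon<1$. For regular $k$, the MINRES iterate [14] and its residual are

$$y_k=\frac1{M_k}\sum_{i\le k}\frac{x_i}{\rho_i},\qquad s_k=b-Ay_k=\frac{P_k}{M_k},\qquad\|s_k\|^2=\frac1{M_k}.$$

Indeed, these weights minimize the norm of an affine combination of the orthogonal vectors $r_0,\dots,r_k$. The vector $y_k$ can be updated alongside $x_k$ with no further products with $A$.

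Two observations drive the analysis. First, let $j\le k$. Since $y_j$ minimizes the residual over $\mathcal K_j$, and $b=s_k+Ay_k$, Lemma 2.2 gives

$$\|s_j\|\le\|F_j(A)b\|\le\|s_k\|+\|y_k\|/(j+1)^2 .$$

In particular,

$$\|y_k\|\le(j+1)^2\|s_k\|\quad\Longrightarrow\quad M_k\le4M_j . \tag{5.1}$$

Second, $P_k^Tx_i=h_i$ for $i\le k$, and therefore

$$\frac{\|y_k\|}{\|s_k\|}\ge\frac{s_k^Ty_k}{\|s_k\|^2}=\frac1{M_k}\sum_{i=1}^k\frac{h_i}{\rho_i}. \tag{5.2}$$

### 5.1 Symmetric Systems

**Theorem 5.1** *Let $\|A\|\le1$ and $0<\epsilon<1$.*

*(i) If $A$ is positive definite, MINRES satisfies (1.1) within $\lceil5/\epsilon\rceil$ iterations. For every $n$, there is such a system of order $n$ with $\|s_k\|/\|y_k\|\ge3/(10k)$ for all $1\le k<n$.*

*(ii) If $A$ is positive semidefinite and step 3 of Algorithm 2.1 tests both $x_{k+1}$ and $y_{k+1}$, the algorithm stops within $\big\lceil\epsilon^{-1/2}\big(1+2\sqrt{1+4\log(1/\epsilon)}\big)\big\rceil$ iterations.*

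**Proof.** Let $j=\lceil\epsilon^{-1/2}\rceil-1$. Suppose that $k>j$ is regular and that $y_k$ fails (1.1). By (5.1), $M_k\le4M_j$.

(i) By (3.3), $h_i/\rho_i\ge M_i$. Then (5.2) gives $1/\epsilon>(k-j)/4$, so that $k<5/\epsilon$.

For the lower bound, apply Lemma 2.1 with $\rho_i=4^i$ and $\Delta_i=10\cdot4^i$. For $i\le k$ we have $\|x_i\|\le S_i\sqrt{M_k}\le\frac{10}3\rho_i\sqrt{M_k}$. Hence $\|y_k\|\le\frac{10}3k\|s_k\|$.

(ii) Scale so that $\|b\|=1$, and suppose that $x_1,\dots,x_k$ also fail (1.1). Let $D_i=S_i-S_j$. By (3.1), $h_i\ge M_jD_i$ for $i>j$, and (5.2) gives

$$\sum_{i=j+1}^kD_i/\rho_i<4/\epsilon .$$

By (3.2), $\rho_i\le D_i-D_{i-1}$, and so

$$\sum_{i=j+1}^k\rho_i/D_i\le1+\log(D_k/D_{j+1}).$$

By (2.2) and (3.2), $\max\{1,\rho_i\}\le S_i\le\|x_i\|<\|r_i\|/\epsilon$ for $1\le i\le k$. It follows that $D_{j+1}\ge\rho_{j+1}>\epsilon^2$ and $D_k\le S_k<\epsilon^{-2}$. Multiplying the two sums and using Cauchy–Schwarz, we obtain

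$$(k-j)^2<\frac4\epsilon\big(1+4\log(1/\epsilon)\big).\qquad\square$$

### 5.2 Least Squares Problems

Consider the problem

$$\min_w\|c-Xw\|, \tag{5.3}$$

where $X$ has arbitrary shape and rank and $\|X\|\le1$. Put $A=X^TX$ and $b=X^Tc$; we may assume $b\neq0$. The iterates of LSQR [15] and LSMR [6] are $x_k$ and $y_k$, respectively. The system $Aw=b$ is consistent, so the iteration cannot break down before it reaches a solution. The usual tests, taken with no tolerance on $c$, accept $w$ when

$$\|c-Xw\|\le\epsilon\|w\|\qquad\text{or}\qquad\|X^T(c-Xw)\|\le\epsilon\|c-Xw\|. \tag{5.4}$$

In either case, $w$ solves (5.3) exactly for a matrix within distance $\epsilon$ of $X$; see [15]. If $w$ fails both tests, then

$$\|b-Aw\|>\epsilon^2\|w\|. \tag{5.5}$$

**Theorem 5.2** *Let $\|X\|\le1$ and $0<\epsilon\le1/9$.*

*(i) LSQR satisfies (5.4) within $\lceil4\epsilon^{-4/3}\rceil$ iterations, and on some problems it needs $\lfloor\epsilon^{-4/3}/3\rfloor$.*

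*(ii) LSMR satisfies (5.4) within $\lceil3/\epsilon\rceil$ iterations. On some problems, no point of $\mathcal K_k$ satisfies (5.4) for $k\le\frac12\lfloor1/(3\epsilon)\rfloor-1$.*

**Proof.** The upper bound in (i) follows from (5.5) and Corollary 3.2.

For the upper bound in (ii), let $j=\lceil1/\epsilon\rceil-1$, and suppose that $y_j$ and $y_k$ both fail, where $k>j$. By (5.5) and (5.1), $M_k\le4M_j$. Since $x_j$ minimizes $\|c-Xw\|$ over $\mathcal K_j$,

$$\sum_{i=j+1}^k\rho_i\le S_k-S_j\le\|c-Xx_j\|^2\le\|c-Xy_j\|^2<\frac1{\epsilon^2M_j}.$$

By Cauchy–Schwarz, $(k-j)^2\le(M_k-M_j)\sum_{i=j+1}^k\rho_i<3/\epsilon^2$. Hence $k<3/\epsilon$.

For the lower bounds, take $A$ and $b$ from (3.7), and set

$$X=\begin{pmatrix}A^{1/2}\\0\end{pmatrix},\qquad c=\begin{pmatrix}A^{-1/2}b\\t\end{pmatrix}.$$

Then $\|c-Xx_k\|^2=t^2+S_n-S_k$.

In (i), let $n=\lfloor\epsilon^{-4/3}/3\rfloor$ and $t^2=6n\epsilon^2$. For $k<n$, the first test fails because $\|x_k\|^2<6n$. The second fails because

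$$\frac{\epsilon^2\|c-Xx_k\|^2}{\rho_k}\le6n^3\epsilon^4+4n\epsilon^2\le\frac29+\frac43\epsilon^{2/3}<1 .$$

In (ii), let $t=0$ and $n+1=\lfloor1/(3\epsilon)\rfloor$. Take $w\in\mathcal K_k$ with $2(k+1)\le n+1$, and put $R=\|c-Xw\|$. By (3.8), $R^2\ge S_n-S_k\ge4/(n+1)$. Since $\lambda_{\min}(A)\ge(n+1)^{-2}$,

$$\|b-Aw\|\ge\frac R{n+1}>\epsilon R,\qquad \|w\|\le\|x_n\|+(n+1)R<3(n+1)R\le\frac R\epsilon .$$

Thus both tests fail. $\square$

By (5.5), the last example also shows that any method whose $k$th iterate lies in $\mathcal K_k$ needs $\Omega(\epsilon^{-1/2})$ iterations to satisfy (1.1) in the worst case. The bound of Theorem 5.1(ii) is therefore optimal among such methods up to the factor $\sqrt{\log(1/\epsilon)}$.

## 6 The Size of the Hessian Sample

We now apply these results to the inner iteration of [4], in exact arithmetic. Let $H_i\succeq0$ be the Hessian of the loss at data point $i$. Given a gradient sample $\mathcal S$ and a Hessian sample $\mathcal H\subseteq\mathcal S$ of size $n\ge2$, let $b\ne0$ be the negative sampled gradient, and define

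$$A=\frac1n\sum_{i\in\mathcal H}H_i,\qquad v=\frac{\sum_{i\in\mathcal H}\|(H_i-A)b\|^2}{(n-1)\|b\|^2}.$$

Algorithm 5.1 of [4] is Algorithm 2.1 with $\epsilon=\sqrt{v/n}$. Each of its iterations costs $n$ products of a single-point Hessian with a vector.

**Corollary 6.1** *Suppose that $\mathrm{tr}H_i\le\tau$ for all $i\in\mathcal H$, and that $v>0$. Then Algorithm 5.1 of [4] stops within*

$$\left\lceil(64\,\tau^2n/v)^{1/5}\right\rceil \tag{6.1}$$

*iterations. For every $m\ge2$, there is a linear least squares problem with $m$ variables and $\tau=2$ on which it takes $m$ iterations, while (6.1) is at most $5(m+1)$.*

**Proof.** The bound is the second term of (3.6).

For the example, use the squared loss with feature vectors

$$e_1,\quad e_1-e_2,\quad\dots,\quad e_{m-1}-e_m,\quad e_m .$$

Repeat each of them $7(m+1)^3$ times in $\mathcal H$, and let $\mathcal S$ consist of any number of copies of $\mathcal H$. Give the label one to the feature vector $e_1$, and the label zero to the others. At the origin, $b$ is a multiple of $e_1$, and $A$ is $4/(m+1)$ times the matrix (3.7) of order $m$. Moreover,

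$$v=\frac n{n-1}\Big(\frac3{m+1}-\frac5{(m+1)^2}\Big)\in\Big[\frac1{m+1},\frac6{m+1}\Big].$$

Thus $\epsilon^2=v/n<(m+1)^{-5}$. By Theorem 3.3, $\eta_k^2\ge(m+1)^{-2}k^{-3}>\epsilon^2$ for $k<m$. Finally, $64\tau^2n/v\le1792(m+1)^5$, which gives the stated bound on (6.1). $\square$

For the squared, logistic and multi-class logistic losses, one may take $\tau$ to be the largest squared norm of a feature vector.

A guideline in [4] is that the inner iteration should cost no more than one batch gradient, that is, at most $|\mathcal S|$ single-point products. Since $v\le2\tau^2$, (6.1) guarantees this whenever

$$n\le\tfrac14\,(v/\tau^2)^{1/6}\,|\mathcal S|^{5/6}. \tag{6.2}$$

All quantities in (6.2) are available after the first product with $A$. The method of [4] instead keeps the ratio $n/|\mathcal S|$ fixed. The example shows that no fixed ratio meets the guideline on all problems.

## 7 Related Work

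Stopping tests based on backward error go back to Rigal and Gaches [16], and were studied for iterative solvers by Arioli, Duff and Ruiz [1]. The relation between the CG and minimum residual iterates is already present in Hestenes and Stiefel [9]. Meurant and Tichý [11] estimate $\|x_k\|$, and hence the backward error, by scalar recurrences of the same nature as (3.1). Fong and Saunders [7] proved that the backward error of MINRES decreases monotonically on positive definite systems, and observed that MINRES often stops before CG. Theorems 3.1 and 5.1 show that the worst cases are ordered in the opposite way. The same authors introduced LSMR as a method that can be stopped earlier than LSQR [6], and Theorem 5.2 establishes a polynomial separation in its favor.

The closest work is that of Dereziński, Nakatsukasa and Rebrova [5]. For semidefinite systems, they prove a backward error rate of $1/k$ for Richardson iteration, extend their analysis to other solvers, and obtain the rate $1/k^2$ by minimizing the backward error over $\mathcal K_k$. They also treat general linear systems through the normal equations. Theorem 5.2 concerns the weaker requirement of solving a nearby least squares problem, and does not settle that case. We are not aware of earlier proofs of the exponents $2/3$ and $4/3$, or of the bound for LSMR. Polynomial estimates and tridiagonal examples like those used here are standard in the complexity theory of linear equations; see Nemirovski [12].

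The behavior of CG under rounding was explained by Paige [13] and Greenbaum [8]. Strakoš and Tichý [18] showed that energy identities persist because they need only local orthogonality, and we use this idea in Lemma 4.2. Sinha [17] has recently given sufficient precisions for CG to reach a prescribed backward error; these depend on the conditioning of the matrix. Theorem 4.1 has no such dependence, and it allows singular and inconsistent systems.

Analyses of subsampled Newton-CG methods, such as that of Bollapragada, Byrd and Nocedal [2], typically assume uniformly positive definite sampled Hessians and use a relative residual test or a fixed iteration count. Corollary 6.1 applies to the test proposed in [4], and needs no lower bound on the curvature.

## 8 Final Remarks

We have determined the worst-case order of the number of iterations that CG, MINRES, LSQR and LSMR need to pass their backward error tests, without any assumption on conditioning. For CG we have shown that the order is unchanged by rounding errors when the precision is polynomial in the tolerance and the dimension. For the subsampled Newton method of [4], the results give a sharp bound on the inner iteration and a sufficient condition on the Hessian sample size. They also suggest testing the minimum residual iterate along with the CG iterate.

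Several questions remain. We have not optimized the constant $C_0$ in Theorem 4.1, so that theorem gives no numerical guarantee for a particular tolerance in double precision. The results of sections 5 and 6 are proved only in exact arithmetic, and we do not know whether the logarithm in Theorem 5.1(ii) is necessary. Finally, we have bounded the cost of computing a Newton direction, and not the number of outer iterations that such directions require.
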